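# Orthogonal decomposition with respect to nonconvex cones

Claude

*Autonomous unpublished manuscript*

**Summary:**

By Moreau's theorem, every vector is in exactly one way the orthogonal sum of a vector in a closed convex cone and a vector in its polar. We ask whether two closed cones with this property must be convex. The answer is yes in dimension at most two, and no in every higher dimension. For four or more observations there are nonconvex examples arbitrarily close to the monotone cone and its polar. We then show that for semialgebraic cones in finite dimension, unique decomposition by itself implies the chi-bar-squared law, with nonnegative weights, and the Gauss-Bonnet relation. We also obtain obstructions. For example, a real algebraic cone has a semialgebraic partner only if it is a subspace.

## 0: Introduction

Let $X$ be a Euclidean space of dimension $n$, with unit sphere $S$. A cone is a nonempty set that is closed under multiplication by nonnegative numbers. The polar $C^\circ$ of a cone $C$ consists of all $z$ with $\langle z,c\rangle\le 0$ for all $c$ in $C$.

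De Leeuw (1977) sorts the basic facts of cone regression by whether their proofs use convexity. Fit and residual turn out to be orthogonal for every cone. The decomposition theorem of Moreau (1962) stays on the convex side, and it has to if the second cone is the polar of the first. But its conclusion makes sense for any two cones.

We call two closed cones $C$ and $D$ a *Moreau pair* if every $x$ in $X$ has exactly one representation

$$x=c+d,\qquad c\in C,\quad d\in D,\quad \langle c,d\rangle=0.$$

Is every Moreau pair convex? If not, how much of the convex theory follows from the decomposition alone?

The closest earlier result is that of Soltan (2019), who shows that two closed *convex* sets in $X$ with this property are mutually polar cones. Other characterizations of projections and retractions on convex cones are studied by Ingram and Marsh (1991), Németh (2020), and Németh and Németh (2026). We know of no treatment of the case in which neither cone is assumed to be convex.

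Sections 1 and 2 answer the first question. Sections 3 and 4 deal with the second for semialgebraic cones, that is, cones defined by Boolean combinations of finitely many polynomial inequalities.

## 1: General pairs

For a Moreau pair we write $c=Px$ and $d=Qx$. By uniqueness $C\cap D=\{0\}$. Moreover $Qx=0$ if and only if $x$ is in $C$, and $Px=0$ if and only if $x$ is in $D$.

**T1:** Suppose $(C,D)$ is a Moreau pair.

a: $P$ and $Q$ are continuous. For $\alpha,\beta>0$ the map $\alpha P+\beta Q$ is a homeomorphism of $X$, with inverse $\alpha^{-1}P+\beta^{-1}Q$.

b: $C^\circ\subseteq D$ and $D^\circ\subseteq C$.

c: The following are equivalent: one of the cones is convex; $\langle c,d\rangle\le0$ for all $c$ in $C$ and $d$ in $D$; each cone is the polar of the other.

**Proof:** The graph of $P$ is closed and $\|Px\|\le\|x\|$, so $P$ is continuous. The components of $\alpha Px+\beta Qx$ are $\alpha Px$ and $\beta Qx$. This proves a.

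If $x$ is in $C^\circ$, then $\|Px\|^2=\langle x,Px\rangle\le0$, so $x$ is in $D$. By symmetry this proves b.

Suppose $C$ is convex and $d$ is in $D$. Moreau's theorem gives an orthogonal sum $d=c+z$, with $c$ in $C$ and $z$ in $C^\circ\subseteq D$. Uniqueness forces $c=0$, so $D\subseteq C^\circ$. Thus the first statement in c implies the second. The second implies the third by b, and polars are convex. Q.E.D.

So the two cones are either both convex or both nonconvex.

**T2:** If $n\le2$, every Moreau pair is convex.

**Proof:** The case $n=1$ is clear. Let $n=2$ and suppose the pair is not convex. Choose $a$ in $C\cap S$ and $b$ in $D\cap S$ with the smallest possible angle $\theta$. By T1:c we have $0<\theta<\pi/2$. The open arc between $a$ and $b$ is a component of $S\setminus(C\cup D)$.

Take $x$ on this arc. Then $x$ also lies on the open quarter circle between the directions of $Px$ and $Qx$. Every point of that quarter circle has two nonzero components, so it too is a component of $S\setminus(C\cup D)$. Hence $\theta=\pi/2$, a contradiction. Q.E.D.

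Closedness excludes trivial examples, such as the two coordinate axes in the plane paired with the cone of all other directions.

## 2: Nonconvex pairs

**T3:** Let $a_1,a_2,a_3$ be unit vectors in $\mathbb R^2$ at mutual angles of $120^\circ$, and let

$$C=\{(\alpha a_i,h):\ \alpha\ge0,\ h\ge0,\ i=1,2,3\}\subset\mathbb R^3 .$$

Then $(C,-C)$ is a Moreau pair. Consequently, nonconvex Moreau pairs exist if and only if $n\ge3$.

**Proof:** For $c=(\alpha a_i,h)$ and $d=-(\beta a_j,k)$ we have

$$\langle c,d\rangle=-\alpha\beta\langle a_i,a_j\rangle-hk .$$

If $\alpha\beta>0$ and $i=j$, this is negative. In all other cases it vanishes if and only if $hk=\alpha\beta/2$.

Let $x=(u,z)$. The six vectors $\pm a_i$ cut the plane into six sectors, one for each pair $a_i,-a_j$ with $i\ne j$. Thus $u=\alpha a_i-\beta a_j$, with $i\neq j$ whenever $\alpha\beta>0$, holds for exactly one pair of vectors $\alpha a_i$ and $\beta a_j$. The remaining equations $h-k=z$ and $hk=\alpha\beta/2$ have exactly one nonnegative solution.

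For $n>3$ use $C\times\mathbb R^{n-3}$ and $(-C)\times\{0\}$. For $n\le 2$ use T2. Q.E.D.

This cone consists of three quadrants with a common edge, and is far from convex. The next construction changes a convex pair by an arbitrarily small amount. It attaches a two-dimensional fin to one cone and cuts a notch in the other.

**T4:** Suppose $K$ is a pointed closed convex cone of dimension at least three. Suppose $K=\mathbb R_+v+F$, where $F$ is a closed convex cone and $v$ is a unit vector in $F^\circ$. Let $N=(\operatorname{int}F^\circ)\cap v^\perp$.

a: There is a unit vector $e$ in $N$ with $\langle e,d\rangle>0$ for all $d$ in $N$.

b: For such an $e$, let $\kappa$ be the maximum of $\langle v,f\rangle/\langle e,f\rangle$ over $f$ in $F\cap S$. If $t>0$ and $\kappa t<1$, then

$$C_t=K\cup\{\alpha v+\beta e:\ 0\le\beta\le t\alpha\},$$

$$D_t=K^\circ\setminus\{d\in\operatorname{int}F^\circ:\ \langle v+te,d\rangle>0\}$$

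form a nonconvex Moreau pair.

c: As $t\downarrow0$, the sets $C_t\cap S$ and $D_t\cap S$ converge to $K\cap S$ and $K^\circ\cap S$ in Hausdorff distance.

**Proof:** We have $K^\circ=\{d\in F^\circ:\langle v,d\rangle\le0\}$. Because $K$ is pointed, $K^\circ$ has an interior point $w$, and then $w-\langle w,v\rangle v$ is in $N$. Thus $N$ is nonempty, convex, open in $v^\perp$, and closed under positive multiples. It does not contain $0$, because $F\ne\{0\}$.

Let $N^*$ be the set of vectors in $v^\perp$ having nonnegative inner product with all of $N$. If $N$ and $N^*$ were disjoint, separation would give $u\ne0$ in $v^\perp$ that is nonnegative on $N$ and nonpositive on $N^*$. Then $u$ is in $N^*$ and $\langle u,u\rangle\le0$, which is impossible. So $N\cap N^*$ contains a unit vector, and it satisfies a because $N$ is open in $v^\perp$.

For b, observe that $C_t$ and $D_t$ are closed cones. Define

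$$g(x)=\min_{f\in F\cap S}\ \langle x,f\rangle/\langle e,f\rangle .$$

The denominators are negative, so $F^\circ=\{g\ge0\}$ and $\operatorname{int}F^\circ=\{g>0\}$. For real $\beta$ and $s\ge0$,

$$g(x+\beta e)=g(x)+\beta,\qquad 0\le g(x+sv)-g(x)\le\kappa s. \tag{1}$$

Fix $x$, and put $\xi=\langle x,v\rangle$, $\eta=\langle x,e\rangle$, and $d_0=x-\max(\xi,0)v$. Call $x$ *exceptional* if

$$g(d_0)>0\quad\text{and}\quad\langle v+te,d_0\rangle>0 .$$

We count the decompositions $x=c+d$ with $c$ in $K$, and then those with $c$ outside $K$.

*Part A: $c$ in $K$.* Since $D_t\subseteq K^\circ$, the only candidate is the Moreau decomposition $x=c_K+d_K$ for $K$ and $K^\circ$.

Suppose $g(d_K)>0$, and write $c_K=\alpha v+f$ with $\alpha\ge0$ and $f$ in $F$. Both terms of $\alpha\langle v,d_K\rangle+\langle f,d_K\rangle=0$ are nonpositive, and the second is negative unless $f=0$. Hence $f=0$, $\alpha\ge\xi$, and $\alpha(\xi-\alpha)=0$. This means that $d_K=d_0$. Conversely, if $g(d_0)>0$, then $d_0$ is in $K^\circ$ and is orthogonal to $\max(\xi,0)v$, so again $d_K=d_0$.

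Thus $d_K$ lies in the deleted set if and only if $x$ is exceptional. There is no decomposition with $c$ in $K$ for exceptional $x$, and exactly one for all other $x$.

*Part B: $c$ outside $K$.* Because $e$ is in $K^\circ$, the vectors of $C_t\setminus K$ are exactly the $\alpha(v+\tau e)$ with $\alpha>0$ and $0<\tau\le t$. Orthogonality to $x-c$ is equivalent to

$$\alpha=\alpha(\tau)=(\xi+\tau\eta)/(1+\tau^2).$$

Put $\beta=\tau\alpha$ and $d(\tau)=x-\alpha v-\beta e$, and let

$$\rho=\langle e,d(\tau)\rangle=(\eta-\tau\xi)/(1+\tau^2).$$

Then

$$\langle v,d(\tau)\rangle=-\tau\rho,\qquad \langle v+te,d(\tau)\rangle=(t-\tau)\rho. \tag{2}$$

So $\tau$ must belong to the set $I$ of points of $(0,t]$ at which $\alpha>0$ and $\rho\ge0$. This set is empty if $\eta\le0$. If $\eta>0$ it is the possibly empty interval $(\tau_0,\tau_1]$, where

$$\tau_0=0,\ \ \tau_1=\min(t,\eta/\xi)\quad\text{if }\xi>0;\qquad \tau_0=-\xi/\eta,\ \ \tau_1=t\quad\text{if }\xi\le0 .$$

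Thus $I$ is nonempty if and only if $\min(\xi,0)+t\eta=\langle v+te,d_0\rangle$ is positive. Assume that it is. Then $d(\tau_0)=d_0$.

Let $\psi(\tau)=g(d(\tau))=g(x-\alpha v)-\beta$. Differentiation gives

$$(1+\tau^2)\alpha'=\rho-\tau\alpha,\qquad (1+\tau^2)\beta'=\alpha+\tau\rho .$$

On $I$ we therefore have $\beta'>0$ and $-\alpha'\le t\beta'$. By (1), when $\beta$ increases by $\Delta$, the term $g(x-\alpha v)$ increases by at most $\kappa t\Delta<\Delta$. So $\psi$ is continuous and strictly decreasing on $[\tau_0,\tau_1]$.

If $\rho=0$, then $d(\tau)$ is orthogonal to both $v$ and $e$, and a gives $\psi(\tau)\le0$. This has two consequences. First, $\psi(\tau_1)\le0$ whenever $\tau_1<t$. Second, by (2), for $\tau$ in $I$ the vector $d(\tau)$ is in $D_t$ if and only if

$$\psi(\tau)=0,\qquad\text{or}\qquad\psi(\tau)>0\ \text{ and }\ \tau=t .$$

If $\psi(\tau_0)=g(d_0)\le0$, no $\tau$ in $I$ qualifies. If $g(d_0)>0$, exactly one does: the zero of $\psi$ when $\psi(\tau_1)\le0$, and $\tau_1=t$ otherwise. So there is exactly one decomposition with $c$ outside $K$ for exceptional $x$, and none for other $x$.

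Parts A and B show that $(C_t,D_t)$ is a Moreau pair. Near $v+te$ the cone $C_t$ lies in a plane, although it has dimension at least three. Hence it is not convex, and b is proved.

Finally, as $t\downarrow0$ the cones $C_t$ decrease to $K$. The cones $D_t$ increase, and their union contains the dense subset of $K^\circ$ on which $\langle v,d\rangle<0$. Compactness of $S$ gives c. Q.E.D.

The theorem applies to the nonnegative orthant for $n\ge3$, with $\kappa=0$. It also applies to the cone used in the monotone regression of Kruskal (1964).

**T5:** Let $n\ge4$ and $0<\theta<2$. Let $b(y)$ be the slope of the least squares line of $y$ on the scores $2,2,3,4,\dots,n$. From the cone $y_1\le y_2\le\dots\le y_n$ delete all $y$ with

$$y_2<y_3<\dots<y_n\quad\text{and}\quad y_2-y_1<\theta\, b(y).$$

What remains is a member of a nonconvex Moreau pair. As $\theta\downarrow0$ these pairs converge, in the sense of T4:c, to the monotone cone and its polar.

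**Proof:** Define $r_i$ by $\langle r_i,y\rangle=y_i-y_{i+1}$. The monotone cone is $K^\circ$, where $K$ is generated by the independent vectors $r_1,\dots,r_{n-1}$. Take $v=r_1/\sqrt2$, and let $F$ be generated by the other $r_i$. Then $v$ is in $F^\circ$, and $N=\{y: y_1=y_2<y_3<\dots<y_n\}$.

Let $w$ be the centered score vector and $e=w/\|w\|$. This vector satisfies T4:a, by Chebyshev's sum inequality. We have $\kappa=\|w\|/\sqrt2$ and $b(y)=\langle w,y\rangle/\|w\|^2$. Now apply T4 with $t=\theta/(\sqrt2\,\|w\|)$. Q.E.D.

We call a finite union of closed polyhedral convex cones *piecewise polyhedral*. The pairs in T3 and T5 are of this kind.

In any Moreau pair $Px$ satisfies De Leeuw's necessary condition $\langle x,Px\rangle=\langle Px,Px\rangle$ for cone regression. In a nonconvex pair, however, it is not always a nearest point. By T1:c some $d$ in $D$ has a positive inner product with a vector of $C$, while $Pd=0$.

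## 3: Derivatives

In this section and the next, $(C,D)$ is a Moreau pair of semialgebraic cones. Then $P$ and $Q$ are semialgebraic maps. We use the following standard facts (Bochnak, Coste, and Roy, 1998, chapters 2 and 9):

- A semialgebraic subset of $X$ either has interior points, or has dimension less than $n$ and measure zero.
- A semialgebraic map does not increase dimension, and is smooth outside a closed semialgebraic set of lower dimension.
- Compact semialgebraic sets can be triangulated.

Let $\Omega$ be an open dense semialgebraic set on which $P$ is smooth and the derivatives $P'$ and $Q'=I-P'$ have locally constant rank. Differentiating $\langle Px,Qx\rangle=0$ shows that on $\Omega$ we may define

$$\omega(x)=P'(x)^{T}Qx=-Q'(x)^{T}Px. \tag{3}$$

Let $\Omega_0$ be the interior of the set where $\omega=0$, and let $\Omega_1$ be the set where $\omega\neq0$. The complement of $\Omega_0\cup\Omega_1$ has dimension less than $n$.

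**T6:** a: On $\Omega_0$ the gradient of $\frac12\|Qx\|^2$ is $Qx$, and $P'$ is symmetric.

b: On $\Omega_1$ we have $\operatorname{rank}P'+\operatorname{rank}Q'=n+1$.

c: For almost all $x$, the eigenvalues of $P'(x)$ are real and lie in $[0,1]$.

**Proof:** The gradient in a is $Q'(x)^TQx=Qx-\omega(x)$. So on $\Omega_0$ the matrix $Q'$ is a Hessian, which proves a.

Take $x$ in $\Omega_1$. By the constant rank theorem, $x$ has a neighborhood $O$ such that $Y=P(O)$ and $Z=Q(O)$ are submanifolds. Their dimensions $m$ and $m'$ are the two ranks. Since $\omega(x)\ne0$, the function $\langle c,d\rangle$ on $Y\times Z$ has a nonzero differential at $(Px,Qx)$. Near this point its zero set is a manifold of dimension $m+m'-1$.

Now *every* orthogonal pair in $Y\times Z$ is the decomposition of its sum. So addition maps the zero set homeomorphically onto a subset of $X$, and this subset contains $O$. Hence $m+m'-1=n$, which is b.

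On $\Omega_1$ the eigenspaces of $P'$ for $0$ and $1$ have total dimension $(n-m)+(n-m')=n-1$. Any other eigenvalue is therefore real and simple. Together with a, this shows that on $\Omega_0\cup\Omega_1$ all eigenvalues are real, and those other than $0$ and $1$ have equal algebraic and geometric multiplicity.

Suppose c is false. Then on some open set there is a smooth eigenvalue $\mu(x)$ outside $[0,1]$, of constant multiplicity $r$. Put $\lambda(x)=\mu(x)/(\mu(x)-1)$, which is positive. The maps $H_\lambda=P+\lambda Q$, with $\lambda>0$, form a continuous family of homeomorphisms containing the identity. They preserve orientation, so

$$\det H_\lambda'(x)=\prod_i\bigl(\mu_i+\lambda(1-\mu_i)\bigr)\ge0\qquad\text{for all }\lambda>0,$$

where the $\mu_i$ are the eigenvalues of $P'(x)$.

If $r=1$, this polynomial has a simple root at $\lambda(x)$ and changes sign there, which is impossible.

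If $r\ge2$, the eigenspace of $\mu(x)$ meets the kernel of the differential of $\lambda(x)$ in a nonzero subspace. On a smaller open set this subspace has constant dimension, and contains a smooth nonvanishing vector field. Along an integral curve of the field, $\lambda(x)$ has a constant value $\lambda_0$, and the tangent lies in the kernel of $H'_{\lambda_0}$. So $H_{\lambda_0}$ is constant on the curve, contrary to T1:a. Q.E.D.

**T7:** Suppose the pair is not convex.

a: $\Omega_1$ is nonempty, and $\dim C+\dim D\ge n+1$.

b: If both cones are piecewise polyhedral, then on a set of positive measure $P'$ has an eigenvalue strictly between $0$ and $1$.

**Proof:** Suppose $\Omega_1$ is empty, and let $\delta(x)=\|Qx\|$. By T6:a the gradient of $\delta$ has length one at all points of $\Omega_0$ where $\delta>0$. Almost every line in a given direction has only finitely many points outside $\Omega_0$. Since $\delta$ is continuous, it follows that $|\delta(x)-\delta(y)|\le\|x-y\|$ for all $x$ and $y$.

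For $c$ in $C$, $d$ in $D$, and $s>0$, this gives $\|d\|=\delta(d)-\delta(sc)\le\|d-sc\|$. Squaring, dividing by $s$, and letting $s\downarrow0$ yields $\langle c,d\rangle\le0$. By T1:c the pair is convex, a contradiction. The inequality in a now follows from T6:b.

For b, cover each cone by finitely many relatively open polyhedral cones. There are a nonempty open $O\subseteq\Omega_1$ and two such pieces $Y\subseteq C$ and $Z\subseteq D$ with $P(O)\subseteq Y$ and $Q(O)\subseteq Z$. Let $U$ and $V$ be their spans. The dimension count in the proof of T6:b applies to $Y\times Z$, and gives $\dim U+\dim V=n+1$. Hence on $O$ the ranges of $P'$ and $Q'$ are all of $U$ and $V$.

Since $U+V=X$, the intersection $U\cap V$ is spanned by one vector $u\neq0$. It contains $P'u=u-Q'u$, so $P'u=\mu u$ for some $\mu=\mu(x)$. By (3),

$$\mu\langle u,Qx\rangle=-(1-\mu)\langle u,Px\rangle .$$

The maps $P:O\to U$ and $Q:O\to V$ are submersions, so both inner products are nonzero for almost all $x$ in $O$. For these $x$ the eigenvalue $\mu$ is neither $0$ nor $1$. Now use T6:c. Q.E.D.

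For convex cones T6:c is familiar, because the projection is a nonexpansive gradient of a convex function. That argument is not available here. In T3 the last coordinate of $P(u,0)$ is $\sqrt{\alpha\beta/2}$, so $P$ is not even Lipschitz.

## 4: Distribution theory and obstructions

The pair is still semialgebraic. Let $z$ be a standard normal vector in $X$. For almost all $x$, define $w_0(x),\dots,w_n(x)$ by the polynomial identity

$$\det\bigl(\alpha P'(x)+\beta Q'(x)\bigr)=\prod_i\bigl(\alpha\mu_i+\beta(1-\mu_i)\bigr)=\sum_{k=0}^n w_k(x)\,\alpha^k\beta^{n-k}, \tag{4}$$

and put $p_k=E\,w_k(z)$.

**T8:** The $p_k$ are nonnegative and add up to one. The distribution of $(\|Pz\|^2,\|Qz\|^2)$ is the mixture, with weights $p_k$, of the distributions of two independent chi-squared variables with $k$ and $n-k$ degrees of freedom.

**Proof:** The $w_k$ are nonnegative by T6:c. Taking $\alpha=\beta=1$ shows that their sum is one.

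Let $s,t\ge0$, and put $\alpha=(1+s)^{-1/2}$ and $\beta=(1+t)^{-1/2}$. The substitution $y=\alpha Px+\beta Qx$ is bijective and smooth on $\Omega$, and it maps the complement of $\Omega$ to a null set. It satisfies

$$(1+s)\|Py\|^2+(1+t)\|Qy\|^2=\|x\|^2 .$$

Changing variables and using (4), we obtain

$$E\exp\bigl(-\tfrac12s\|Pz\|^2-\tfrac12t\|Qz\|^2\bigr)=\sum_k p_k(1+s)^{-k/2}(1+t)^{-(n-k)/2}.$$

This is the Laplace transform of the mixture. Q.E.D.

We write $\chi$ for the Euler characteristic.

**T9:** $\sum_k(-1)^kp_k=1-\chi(C\cap S)$.

**Proof:** The case $n=1$ can be checked directly, so let $n\ge2$. The map $J=Q-P$ is continuous, positively homogeneous, and norm preserving. Its degree as a proper map of $X$ equals its degree on $S$. We compute this degree in two ways.

For almost all $y$, the set $J^{-1}(y)$ lies in $\Omega$ and consists of regular points, so the signs of $\det J'$ on it add up to $\deg J$. Integrate over $y$ against the normal density. Because $\|Jx\|=\|x\|$, the area formula and (4) give

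$$\deg J=E\det J'(z)=E\prod_i\bigl(1-2\mu_i(z)\bigr)=\sum_k(-1)^kp_k. \tag{5}$$

On the other hand, the map $-J=P-Q$ of $S$ has Lefschetz number $1-\deg J$ and fixed point set $A=C\cap S$. We use three properties of the fixed point index (Dold, 1972, VII.5 and VII.6):

- The total index of a self-map of $S$ equals its Lefschetz number.
- The index on an open set is unchanged by a homotopy whose fixed points stay in a compact subset.
- A retraction of an open set onto a compact polyhedron $A$ has index $\chi(A)$.

On the open set $S\setminus D$ consider the maps

$$x\mapsto(Px-\lambda Qx)/\|Px-\lambda Qx\|,\qquad0\le\lambda\le1.$$

Each has fixed point set $A$. For $\lambda=1$ we have $-J$, and for $\lambda=0$ we have a retraction onto $A$. Thus $1-\deg J=\chi(A)$. Q.E.D.

For convex cones T8 is the chi-bar-squared law of order restricted inference (Barlow, Bartholomew, Bremner, and Brunk, 1972; Shapiro, 1985). In its joint form it is the master Steiner formula of McCoy and Tropp (2014). T9 is then the conic Gauss-Bonnet relation (Schneider and Weil, 2008, section 6.5). Reading off the weights from a Jacobian is also a known device in the convex case, see Takemura and Kuriki (1997). What allows us to drop convexity is T6.

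In the example of T3 both cones are two-dimensional, so $P'$ has the eigenvalues $0$ and $1$, and $p_0=p_3=0$. Since $C\cap S$ is a tree, T9 gives $p_1=p_2=\frac12$.

The last theorem shows that many nonconvex cones have no semialgebraic partner.

**T10:** Suppose $(C,D)$ is a semialgebraic Moreau pair.

a: $\chi(C\cap S)$ is $0$, $1$, or $2$.

b: If both cones are piecewise polyhedral, then either they are complementary orthogonal subspaces, or $\chi(C\cap S)=\chi(D\cap S)=1$.

c: If $C$ is a real algebraic set, then $C$ is a subspace and $D=C^\perp$.

**Proof:** Part a follows from T8 and T9.

For b, suppose first that the pair is not convex. By T6:c the product in (5) has absolute value at most one almost everywhere. By T7:b the inequality is strict on a set of positive measure. The integer $\deg J$ is therefore zero, and $\chi(C\cap S)=1$. The same holds for $D$ by symmetry. If the pair is convex, then either both cones are subspaces or neither is. A closed convex cone that is not a subspace meets $S$ in a contractible set.

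For c we may assume that $C$ is neither $\{0\}$ nor $X$. A polynomial that vanishes on a half-line vanishes on the whole line, so $C=-C$. The components of $Jx$ are then $-Px$ and $Qx$. Thus $J$ is a continuous involution of $S$, with nonempty fixed point set $B=D\cap S$.

By Smith's theorems, the fixed point set of a continuous involution of a sphere is, for some $j$, both a mod 2 cohomology $j$-sphere and a mod 2 cohomology $j$-manifold (Borel, 1960, chapters III and V). Since $B$ is a polyhedron, $j=\dim B=\dim D-1$.

The normalized maps $P+\lambda Q$, with $0\le\lambda\le1$, deform $S\setminus B$ onto $A=C\cap S$. By Alexander duality, the reduced mod 2 homology of $A$ is therefore nonzero only in degree $n-2-j$.

But $A$ is a compact real algebraic set with at least two points. The simplices of top dimension in a triangulation of a compact real algebraic set add up to a mod 2 cycle (Bochnak, Coste, and Roy, 1998, chapter 11). So the reduced homology of $A$ is nonzero in degree $\dim A=\dim C-1$.

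It follows that $\dim C+\dim D=n$. By T7:a the pair is convex, and a convex cone with $C=-C$ is a subspace. Q.E.D.

For example, c excludes the cone of matrices of rank at most $r$, and the cone of vectors with at most $r$ nonzero coordinates, except when these are $\{0\}$ or the whole space. For nonnegative vectors with at most $r$ nonzero coordinates, $C\cap S$ is homeomorphic to a skeleton of a simplex, and $|1-\chi|=\binom{n-1}{r}$. So a excludes this cone for $1\le r\le n-2$.

We have not classified the nonconvex Moreau pairs. We do not know whether T8 holds for closed cones that are not semialgebraic, or whether $C\cap S$ is contractible in every nonconvex pair. Finally, T4 gives only a sufficient condition for a convex pair to be a limit of nonconvex ones, and it does not decide the case of circular cones.
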